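# The Minimax Cost of Ignoring Time Order in Local Linear Estimation for Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual kernel and local linear estimators treat a time series as an unordered set of pairs. We show that, for functional ergodic data, this changes the minimax rate. The conditional distribution function is estimated at a point $x$ of an infinite-dimensional Hilbert space. We assume that the response depends on the past only through the current covariate, that the model has smoothness $\beta\in(1,2]$, and that the conditional law of each covariate has a part locally centred at $x$. Suppose that this part and the marginal law give mass of order $r^d$ to the ball of radius $r$ about $x$. Then the minimax quadratic risk is of order $n^{-2\beta/(2\beta+d)}$. Among permutation-invariant estimators it is of order $n^{-2/(2+d)}$, $(n\log n)^{-1/2}$ or $n^{-2\beta/(4\beta+d-2)}$, according as $d<2$, $d=2$ or $d>2$. Splitting the sample into a fixed number of equal consecutive folds does not remove the loss. The faster rate is attained by the empirical distribution function of a subsample selected in one pass. With undersmoothing, this estimator has a Brownian bridge limit, and no mixing condition is needed.

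**Keywords:** ergodic data, functional data, local linear estimator, conditional distribution function, minimax risk, feedback.

**AMS Subject Classification:** 62G05; 62G20; 62C20; 62M10; 62R10.

## 1 Introduction and motivations

Nonparametric analysis of functional data began with local averages (Ferraty and Vieu [8]). Local linear fits were introduced to reduce their bias. Barrientos-Marin et al. [3] fit one slope along a locating function. Baíllo and Grané [2], Berlinet et al. [4] and Ferraty and Nagy [7] fit a slope in a Hilbert space, and Jirak et al. [12] treat higher degrees. Meister [16] gives minimax rates for smoothness at most one. All these results concern independent observations.

Laïb and Louani [13] replaced independence by ergodicity and a martingale structure of the errors. This framework allows feedback: a response may influence later covariates. Ayad, Laksaci, Rahmani and Rouane [1] carried the local linear estimator of the conditional distribution function (CDF) into this setting. Their work leaves three difficulties. The bias bound is the one available for the kernel estimator. The weights can be negative, and negative weights are discarded in the simulations. Finally, the weight of an observation involves later covariates, so the summands in the martingale argument are not adapted.

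It is therefore natural to ask whether the gain of local linear smoothing is available at all for such data. We show that it is, at points where the design is locally centred, but that an estimator must use the order of the observations to obtain it in full. For doubling small ball functions we determine two minimax rates, one over all estimators and one over permutation-invariant estimators. The second class contains the nonrecursive kernel, nearest neighbour and local polynomial estimators, including those tuned by leave-one-out cross-validation. Roughly speaking, at accuracy $\delta$, an observation at distance $r\in[\delta,\delta^{1/\beta}]$ from $x$ counts as one observation if its date is known, and as $(\delta/r)^2$ observations otherwise.

Several ingredients have precedents. The bias of sample means and of least squares under feedback is studied by Nie et al. [18] and by Mikusheva and Sølvsten [17]. Lattimore [14] proves a lower bound for regression with unrestricted adaptive covariates. Deshpande et al. [5] remove feedback bias by predictable weights in finite-dimensional linear models. Hall et al. [10] use nonnegative weights satisfying the local linear constraint, for a real covariate under mixing. Our selection rule is a margin perceptron (Novikoff [19]) used for online thinning, in the spirit of Dwivedi et al. [6]. To our knowledge, the separation of the two minimax rates and the construction that proves it are new.

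The estimators are defined in Section 2. Section 3 contains the assumptions, the minimax theorem and the asymptotic normality. Section 4 makes the rates explicit. The proofs are in the Appendix.

## 2 Construction of the estimators

Let $(X_t,Y_t)_{t\ge1}$ take values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Write $F^z$ for the CDF of the response at the covariate value $z$. Fix $x\in\mathcal H$ and put $u_t=X_t-x$.

Given weights $K_t=K(\|u_t\|)\ge0$, consider the ridge local linear problem

$$\min_{a\in\mathbb R,\ \theta\in\mathcal H}\ \sum_{t=1}^nK_t\big(\mathbf 1_{\{Y_t\le y\}}-a-\langle\theta,u_t\rangle\big)^2+a^2+\|\theta\|^2. \tag{2.1}$$

We denote by $\widetilde F^x(y)$ the minimizing $a$, truncated to $[0,1]$. It does not depend on the order of the data.

More generally, divide the dates into $B$ folds $I_b=\{t:(b-1)n/B<t\le bn/B\}$. An estimator is *$B$-symmetric* if it is invariant under permutations of the pairs $(X_t,Y_t)$ within each fold. For $B=1$ we say *symmetric*. The case $B>1$ covers sample splitting and cross-fitting of symmetric procedures over these folds.

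Our second estimator has a bandwidth $h\le1$, a threshold $\tau\ge h^2$ and an integer target size $m\ge1$. Start from $S_0=0$. The date $t$ is *retained* if fewer than $m$ dates have been retained so far and

$$\|u_t\|\le h,\qquad\langle S_{t-1},u_t\rangle\le\tau. \tag{2.2}$$

Set $S_t=S_{t-1}+u_t$ if $t$ is retained, and $S_t=S_{t-1}$ otherwise. If $W_n$ is the number of retained dates up to $n$, define

$$\widehat F^x(y)=\frac1{W_n}\sum_{t\le n,\ t\text{ retained}}\mathbf 1_{\{Y_t\le y\}}.$$

When $W_n=0$, take any fixed distribution function. Each retained date increases $\|S_t\|^2$ by at most $2\tau+h^2$, so

$$\|S_t\|^2\le3m\tau\qquad\text{for all }t. \tag{2.3}$$

Thus the weights nearly satisfy the local linear constraint, in every direction at once. They are also nonnegative, and the decision to retain $t$ is made before $Y_t$ is seen.

## 3 Main results

### 3.1 Minimax rates with and without the time order

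#### 3.1.1 Assumptions and notations

Let $\mathfrak F_t$ be generated by $(X_s,Y_s)_{s\le t}$, and let $\mathcal G_t$ be generated by $\mathfrak F_t$ and $X_{t+1}$. Fix $\beta\in(1,2]$, $L>0$, $A\ge0$ and $c_1,C_1>0$.

**(H1) On the dependence.** Each $F^z$ is continuous, and $\mathbb P(Y_t\le y\mid\mathcal G_{t-1})=F^{X_t}(y)$ for all $t$ and $y$.

**(H2) On the regularity of the model.** For every $y$, the map $z\mapsto F^z(y)$ is Fréchet differentiable, with
$$\|\nabla F^z(y)\|\le L,\qquad\|\nabla F^z(y)-\nabla F^{z'}(y)\|\le L\|z-z'\|^{\beta-1}.$$

**(H3) On the centred part of the design.** For all $t$ and $r\in(0,1]$ there is a $\mathcal G_{t-1}$-measurable variable $\pi_t(r)$ with $0\le\pi_t(r)\le\mathbf 1_{\{\|u_t\|\le r\}}$ and
$$\big\|\mathbb E(\pi_t(r)u_t\mid\mathfrak F_{t-1})\big\|\le Ar^\beta q_t(r),\qquad q_t(r):=\mathbb E(\pi_t(r)\mid\mathfrak F_{t-1}).$$

**(H4) On the small balls.** For all $t$ and $r\in(0,1]$, we have $q_t(r)\ge c_1\phi(r)$ and $\mathbb P(\|u_t\|\le r)\le C_1\phi(r)$.

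**(H5) On the function $\phi$.** It is continuous and nondecreasing on $[0,1]$, with $\phi(0)=0$, $\phi(1)=1$ and $\phi(r)\le D\phi(r/2)$ for a constant $D$.

Put
$$\psi(\delta)=\int_0^{\delta^{1/\beta}}\min(1,\delta^2/r^2)\,d\phi(r),$$
and define $\delta_n,\Delta_n\in(0,1]$ as the unique solutions of

$$n\delta_n^2\,\phi(\delta_n^{1/\beta})=1,\qquad n\Delta_n^2\,\psi(\Delta_n)=1. \tag{3.1}$$

Let $\mathcal P$ be the class of stationary ergodic processes satisfying (H1)–(H4). For a fixed $y$, let
$$\mathcal R_n=\inf_T\sup_{\mathcal P}\mathbb E\big(T-F^x(y)\big)^2,$$
where $T$ ranges over all estimators based on $n$ observations. Define $\mathcal R_{n,B}$ in the same way, with $T$ restricted to $B$-symmetric estimators. The letters $c,C$ denote positive constants that depend neither on $n$, nor on $B$, nor on the process.

#### 3.1.2 Comments on the hypotheses

Hypothesis (H1) is the martingale condition (H5)(iii) of [1], and (H2) makes the local linear expansion quantitative. Hypotheses (H3) and (H4) play the role of the small ball conditions (H1), (H2) and the centring condition (H7)(iii) of [1], with the vector $X_t-x$ in place of a scalar locating function.

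Together, (H3) and (H4) say that $x$ is an interior point of the design. Only a part of the conditional law has to be centred, and the estimators do not need to know this part. For instance, if the conditional laws dominate a measure symmetric about $x$, then (H3) holds with $A=0$, and $q_t(r)$ is the mass of the ball under that measure. No mixing condition or rate in the ergodic theorem is assumed.

**Theorem 1.** *Let $\mathcal H$ be infinite-dimensional. Assume (H5), and let $c_1\le1/(8D)$ and $C_1\ge1$.*

*(i) For all large $n$,*
$$c\,\delta_n^2\le\mathcal R_n\le C\delta_n^2.$$
*The upper bound is attained by $\widehat F^x$ for suitable $(h,\tau,m)$, even for the loss $\|\widehat F^x-F^x\|_\infty^2$.*

*(ii) If $B=B_n=o(\log n)$, then for all large $n$,*
$$c^B\Delta_n^2\le\mathcal R_{n,B}\le C\Delta_n^2.$$
*The upper bound is attained by the symmetric estimator $\widetilde F^x$ for a suitable $K$.*

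The proof rests on four lemmas. The first compares $\widehat F^x$ with an ideal sample drawn at $x$, and assumes nothing about the covariates.

**Lemma 1.** *Assume (H1) and (H2). On an enlarged probability space there are $m$ independent variables with law $F^x$ whose empirical distribution function $F_m^*$ has the following property. For all $s>0$, with $v=s+\log(3m)$,*
$$\mathbb P\Big(W_n=m,\ \|\widehat F^x-F_m^*\|_\infty>Lh^\beta+L\sqrt{\tfrac{3\tau}m}+\sqrt{\tfrac{2Lhv}m}+\tfrac{4v}m\Big)\le e^{-s}.$$

The second shows that rule (2.2) can retain nearly as many dates as the unknown centred part would supply.

**Lemma 2.** *Assume (H3). For $Q>0$ put $a=(1-Ah^\beta\sqrt{3m/\tau})Q$ and $a'=(1+h^2/(2\tau))m$. If $a>a'$, then*
$$\mathbb P\Big(W_n<m,\ \sum_{t\le n}q_t(h)\ge Q\Big)\le\exp\Big(-\frac{(a-a')^2}{6a\sqrt m}\Big).$$

For the last two lemmas, put $\Delta=\Delta_n$, $h=\Delta^{1/\beta}$, $r_j=2^{-j}h$ and $J=\max\{j:r_j\ge\Delta\}$.

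**Lemma 3.** *Assume (H1)–(H5), and take $K(r)=\sum_{j=0}^J(\Delta/r_j)^2\mathbf 1_{\{r\le r_j\}}$ in (2.1). Then $\mathbb E(\widetilde F^x(y)-F^x(y))^2\le C\Delta^2$.*

**Lemma 4.** *Under the conditions of Theorem 1(ii), fix $\eta_0\in(0,1/2]$. For large $n$ there is a probability measure $\mu$ on $\mathcal H$ with the following property. Every $B$-symmetric estimator has risk at least $c^B\Delta^2$ for some process in $\mathcal P$ that satisfies*

$$(1-\eta_0)\mu\le\mathbb P(X_t\in\cdot\mid\mathfrak F_{t-1})\le(1+\eta_0)\mu\qquad\text{for all }t. \tag{3.2}$$

*Here $c$ may depend on $\eta_0$.*

Lemma 4 is the main step. It shows that the loss occurs even when every conditional law is within one percent of a known measure. We construct two models with different values of $F^x(y)$. In each, feedback adjusts the frequencies of the covariate values so that, once the dates are erased, the two samples have almost the same law.

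### 3.2 Asymptotic normality

Neither (H4) nor (H5) is needed here. We let the parameters vary so that

$$m\to\infty,\qquad\tau\to0,\qquad(h^2+mh^{2\beta})/\tau\to0. \tag{3.3}$$

Such a $\tau$ exists whenever $m\to\infty$ and $mh^{2\beta}\to0$. Let $\mathbb G$ be a standard Brownian bridge.

**Theorem 2.** *Assume (H1), (H2) and (3.3).*

*(i) Let the parameters depend on $n$. Suppose that (H3) holds and that $\mathbb P(\sum_{t\le n}q_t(h)\ge(1+\epsilon)m)\to1$ for some $\epsilon>0$. Then*
$$\sqrt m\,(\widehat F^x-F^x)\xrightarrow{\mathcal D}\mathbb G\circ F^x\qquad\text{in }\ell^\infty(\mathbb R).$$

*(ii) Suppose instead that $(X_t)$ is stationary and ergodic, with marginal support $\mathcal S$, and that $x$ is within distance $Ah^\beta$ of the convex hull of $\{z\in\mathcal S:\|z-x\|<h\}$. Then, for large $m$, the $m$-th retained date is almost surely finite. The estimator computed at that date has the limit given in (i).*

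In both cases the ordinary Kolmogorov–Smirnov band for a sample of size $m$ is asymptotically exact. If the whole local law is centred, one may take $\pi_t(h)=\mathbf 1_{\{\|u_t\|\le h\}}$. For independent data, part (i) then allows $m$ to be any fixed fraction below one of $n\mathbb P(\|u_1\|\le h)$, subject to (3.3). The selection thus costs arbitrarily little in variance.

## 4 On fractal-type designs

Let $\phi(r)=r^d$. Then $\psi(\delta)$ is of order $\delta^d$, $\delta^2\log(1/\delta)$ or $\delta^{2+(d-2)/\beta}$, according as $d<2$, $d=2$ or $d>2$. Theorem 1 gives the following orders for the quadratic risk.

| | All estimators | $B$-symmetric estimators, $B$ fixed |
|---|---|---|
| $d<2$ | $n^{-2\beta/(2\beta+d)}$ | $n^{-2/(2+d)}$ |
| $d=2$ | $n^{-\beta/(\beta+1)}$ | $(n\log n)^{-1/2}$ |
| $d>2$ | $n^{-2\beta/(2\beta+d)}$ | $n^{-2\beta/(4\beta+d-2)}$ |

The gap is a power of $n$ for every $d>0$ and $\beta\in(1,2]$, and it remains so with $o(\log n)$ folds. For $d<2$, no symmetric estimator improves on the classical kernel rate for Lipschitz models. For $d=1$ and $\beta=2$, the two rates are $n^{-4/5}$ and $n^{-2/3}$.

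The gap is caused by feedback. Suppose that, given all the covariates, the responses are independent with laws $F^{X_t}$. Average the empirical distribution functions of all $m$-subsets of dates with $\|u_t\|\le h$ and $\|\sum u_t\|^2\le3m\tau$. This estimator is symmetric. Its conditional bias is at most $Lh^\beta+L\sqrt{3\tau/m}$, and its conditional variance is at most $1/(4m)$. Such a subset exists whenever $W_n=m$, so the parameters used for Theorem 1(i) give risk $O(\delta_n^2)$.

Theorem 1 is a minimax statement at a fixed $x$, and its least favourable processes depend on $n$. The tuning uses the constants of the class. Exponentially small ball probabilities are excluded by (H5), although Theorem 2 allows them.

## References

[1] S. Ayad, A. Laksaci, S. Rahmani and R. Rouane. Local linear modelling of the conditional distribution function for functional ergodic data. *Math. Model. Anal.*, **27**(3):360–382, 2022.

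[2] A. Baíllo and A. Grané. Local linear regression for functional predictor and scalar response. *J. Multivariate Anal.*, **100**:102–111, 2009.

[3] J. Barrientos-Marin, F. Ferraty and P. Vieu. Locally modelled regression and functional data. *J. Nonparametr. Stat.*, **22**:617–632, 2010.

[4] A. Berlinet, A. Elamine and A. Mas. Local linear regression for functional data. *Ann. Inst. Statist. Math.*, **63**:1047–1075, 2011.

[5] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *Proc. ICML*, 2018.

[6] R. Dwivedi, O.N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, **174**:103–131, 2019.

[7] F. Ferraty and S. Nagy. Scalar-on-function local linear regression and beyond. *Biometrika*, **109**:439–455, 2022.

[8] F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.

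[9] D.A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, **3**:100–118, 1975.

[10] P. Hall, R.C.L. Wolff and Q. Yao. Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.*, **94**:154–163, 1999.

[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[12] M. Jirak, A. Kneip, A. Meister and M. Pahl. Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819, 2025.

[13] N. Laïb and D. Louani. Rates of strong consistencies of the regression function estimator for functional stationary ergodic data. *J. Statist. Plann. Inference*, **141**:359–372, 2011.

[14] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *Proc. COLT*, 2023.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**:1269–1283, 1990.

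[16] A. Meister. Optimal classification and nonparametric regression for functional data. *Bernoulli*, **22**:1729–1744, 2016.

[17] A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. *Quantitative Economics*, **16**, 2025.

[18] X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *Proc. AISTATS*, 2018.

[19] A.B.J. Novikoff. On convergence proofs on perceptrons. *Proc. Sympos. Math. Theory of Automata*, **12**:615–622, 1962.

## Appendix

### A.1 Preliminary technical lemmas

**Lemma A.1.** *There are a constant $\nu_0\in(0,1]$ and a pair $(\xi^+,\xi^-)$ with standard normal marginals such that $\nu_0\le|\xi^+-\xi^-|\le2$ almost surely.*

*Proof.* The normal density is symmetric and unimodal, so $\xi^+$ may be generated as a uniform variable on $[-R,R]$ for a random $R$.

If $R\ge1$, cut this interval into $2\lceil R\rceil$ equal pieces, pair adjacent pieces, and exchange them by translation. This preserves the uniform law and moves each point by a distance in $[1/2,1]$.

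Given $R<1$, the variable $\xi^+$ has a bounded density on $[-1,1]$. Let $H$ be its conditional distribution function, and put $\xi^-=H^{-1}\big((H(\xi^+)+1/2)\bmod1\big)$. This preserves the conditional law. The displacement is at most $2$ and at least $1/(2\sup H')$. □

The next lemma uses the second moment method. See [11] for general results on permutation mixtures. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma A.2.** *Divide the coordinates of a Euclidean space into groups of size at least $k'\ge2$. Let $E$ be the subspace of vectors with zero sum on each group, and let $\Pi$ be a uniform random permutation within the groups. Let $U:\mathbb R^B\to E$ be linear with $\|U\|_2^2\le1/9$, and let $w\in\mathbb R^B$. If $P\sim N(Uw,I_E-UU^\top)$ is independent of $\Pi$, then, with an absolute constant $C$,*
$$\chi^2\big(\mathcal L(\Pi P)\,\|\,N(0,I_E)\big)\le Ce^{|w|^2/5}/k'.$$

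*Proof.* Let $\varphi_B$ be the standard normal density on $\mathbb R^B$. By Bayes' formula, the density of $N(Uw,I_E-UU^\top)$ relative to $N(0,I_E)$ at $z$ is $p_U(w\mid z)/\varphi_B(w)$, where $p_U(\cdot\mid z)$ is the density of $N(U^\top z,I-U^\top U)$.

Let $\Pi'$ be an independent copy of $\Pi$, and put
$$R=(\Pi U)^\top\Pi'U,\qquad C_R=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}.$$
The integral of $p_{\Pi U}(w\mid z)\,p_{\Pi'U}(w\mid z)$ against $N(0,I_E)$ is the density of $N(0,C_R)$ at $\mathbf w=(w,w)$. Hence $1+\chi^2=\mathbb E\,\mathcal M(1)$, where
$$\mathcal M(t)=\det(I-t^2R^\top R)^{-1/2}\exp\big(|w|^2-\tfrac12\mathbf w^\top C_{tR}^{-1}\mathbf w\big).$$

We have $\mathcal M(0)=1$ and $\mathcal M'(0)=w^\top Rw$. Since $\|R\|_2\le1/9$, we have $C_{tR}^{-1}\succeq0.9I$ and $\mathcal M(t)\le Ce^{|w|^2/10}$ on $[0,1]$. For $j=1,2$, the $j$-th derivative of $\log\mathcal M$ is bounded there by $C\|R\|_2^j(1+|w|^2)$. Thus $|\mathcal M''|\le C\|R\|_2^2e^{|w|^2/5}$.

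For two zero-sum vectors $u,u'$ on a group of size $N$, the variable $\langle\Pi u,\Pi'u'\rangle$ has mean zero and variance $|u|^2|u'|^2/(N-1)$. The groups are permuted independently, so $\mathbb ER=0$ and $\mathbb E\|R\|_2^2\le\|U\|_2^4/(k'-1)$. Taylor's formula completes the proof. □

### A.2 Proofs of main results

*Proof of Lemma 1.* After date $n$, append $m$ artificial observations with covariate $x$ and independent responses of law $F^x$. They satisfy (2.2), so exactly $m$ dates $t_1<\dots<t_m$ are retained in the extended sample. It suffices to study the extended estimator, which equals the original one on $\{W_n=m\}$.

By (H1), $U_t=F^{X_t}(Y_t)$ is uniform and independent of $\mathcal G_{t-1}$. Since $\{t_i=t\}\in\mathcal G_{t-1}$, the variables $U_{t_1},\dots,U_{t_m}$ are independent and uniform. Let $F^*_m$ be the empirical distribution function of the $(F^x)^{-1}(U_{t_i})$.

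For fixed $y$, almost surely,
$$\widehat F^x(y)-F_m^*(y)=\frac1m\sum_i\big(F^{X_{t_i}}(y)-F^x(y)\big)+\frac1m\sum_iD_i(y),$$
where $D_i(y)$ is the conditionally centred version of $\mathbf 1\{U_{t_i}\le F^{X_{t_i}}(y)\}-\mathbf 1\{U_{t_i}\le F^x(y)\}$. By (H2) and (2.3), the first term is at most $Lh^\beta+L\sqrt{3\tau/m}$ in absolute value.

Freedman's inequality [9] states that a martingale with increments bounded by $1$ and total conditional variance at most $V$ exceeds $\sqrt{2Vv}+2v/3$ in absolute value with probability at most $2e^{-v}$. It applies to $\sum_iD_i(y)$ with $V=mLh$. We use it at points $y_j$ with $F^x(y_j)=j/m$, $1\le j<m$.

These points define $m$ intervals. The number $N$ of ideal observations in any one of them is binomial with mean $1$. Hence $\mathbb Ee^N\le e^2$ and $\mathbb P(N\ge v+2)\le e^{-v}$. By monotonicity, $\|\widehat F^x-F^*_m\|_\infty$ exceeds the maximum over the $y_j$ by at most the largest count divided by $m$. The exceptional events have total probability at most $3me^{-v}=e^{-s}$, and $2v/3+v+2\le4v$. □

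*Proof of Lemma 2.* Put $g_t=\mathbf 1_{\{\|u_t\|\le h\}}(1-\langle S_{t-1},u_t\rangle/\tau)_+$. By (2.3), $0\le g_t\le G:=3\sqrt m$. Since $g_t\ge\pi_t(h)(1-\langle S_{t-1},u_t\rangle/\tau)$, hypothesis (H3) and (2.3) give
$$\mathbb E(g_t\mid\mathfrak F_{t-1})\ge\big(1-Ah^\beta\sqrt{3m/\tau}\big)q_t(h).$$
On $\{W_n<m\}$, every date with $g_t>0$ is retained. Expanding $\|S_n\|^2$, we obtain on this event
$$\sum_{t\le n}g_t=W_n-\frac1{2\tau}\Big(\|S_n\|^2-\sum_{t\text{ retained}}\|u_t\|^2\Big)\le a'.$$
For $\lambda>0$ we have $e^{-\lambda g_t}\le1-\lambda(1-\lambda G/2)g_t$. Therefore
$$\mathbb E\exp\Big(-\lambda\sum_{t\le n}g_t+\lambda(1-\lambda G/2)\sum_{t\le n}\mathbb E(g_t\mid\mathfrak F_{t-1})\Big)\le1.$$
Take $\lambda=(a-a')/(aG)$. On the event in the lemma, the exponent is at least $(a-a')^2/(2aG)$. Markov's inequality gives the result. □

*Proof of Lemma 3.* For $r\le h$, the ratio of $K(r)$ to $\min(1,\Delta^2/r^2)$ lies in $[1/4,4/3]$. Hence

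$$\tfrac14\psi(\Delta)\le\sum_{j=0}^J(\Delta/r_j)^2\phi(r_j)\le\tfrac43\psi(\Delta). \tag{A.1}$$

Moreover, $K_t\le4/3$ and $K_t\|u_t\|^2\le4\Delta^2/3$. By (H4) and (3.1), $\mathbb E\sum_tK_t\le C\Delta^{-2}$.

Let $a=F^x(y)$ and $\theta=\nabla F^x(y)$. Write
$$\mathbf 1_{\{Y_t\le y\}}=a+\langle\theta,u_t\rangle+\rho_t+\varepsilon_t,$$
where $\mathbb E(\varepsilon_t\mid\mathcal G_{t-1})=0$, $|\varepsilon_t|\le1$, and $|\rho_t|\le L\Delta$ when $K_t>0$. The martingale sums $M_0=\sum K_t\varepsilon_t$ and $M_1=\sum K_t\varepsilon_tu_t$ satisfy $\mathbb EM_0^2\le C\Delta^{-2}$ and $\mathbb E\|M_1\|^2\le C$.

Let $(a+\alpha,\theta+\omega)$ solve (2.1). Put $f_t=\alpha+\langle\omega,u_t\rangle$ and $\mathcal E=\sum K_tf_t^2+\alpha^2+\|\omega\|^2$. The normal equations, tested against $(\alpha,\omega)$, give
$$\mathcal E=\alpha M_0+\langle\omega,M_1\rangle+\sum K_t\rho_tf_t-\alpha a-\langle\omega,\theta\rangle.$$
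Consequently,

$$\mathcal E\le|\alpha||M_0|+\sqrt{\mathcal E}\,\Big(\|M_1\|+L\Delta\big(\textstyle\sum K_t\big)^{1/2}+1+L\Big). \tag{A.2}$$

Multiplying $\pi_t(r)$ by $c_1\phi(r)/q_t(r)$, we may assume that $q_t(r)=c_1\phi(r)$. Set
$$K'_t=\sum_{j=0}^J(\Delta/r_j)^2\pi_t(r_j)\le K_t,\qquad W'=\sum K'_t,\qquad S'=\sum K'_tu_t.$$
The compensator of $W'$ is at least $c_1\Delta^{-2}/4$, and its martingale part has variance at most $C\Delta^{-2}$. By (H3), the compensator of $S'$ has norm at most $C/\Delta$, and its martingale part has second moment at most $C$. By Chebyshev's inequality, $W'\ge c\Delta^{-2}$ and $\|S'\|\le C/\Delta$ outside an event of probability at most $C\Delta^2$.

When these two bounds hold, the inequality
$$|\alpha|W'\le\Big|\sum K'_tf_t\Big|+\|\omega\|\|S'\|\le\sqrt{\mathcal E}\,\big(\sqrt{W'}+\|S'\|\big)$$
yields $|\alpha|\le C\Delta\sqrt{\mathcal E}$. Inserting this in (A.2) bounds $\sqrt{\mathcal E}$ by a variable with second moment at most $C$. On the exceptional event, the truncated estimator has loss at most $1$. □

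*Proof of Lemma 4.* By translation, take $x=0$ and $y=0$. Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal, and let $\Phi$ be the standard normal distribution function.

**Step 1: the responses.** Let $\Upsilon$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. We use the models

$$Y_t=f(X_t)+\varepsilon_t,\qquad f(z)=a\,\Upsilon(\|z\|^2/h^2)+\langle\theta,z\rangle, \tag{A.3}$$

where $\varepsilon_t\sim N(0,1)$ is independent of $X_t$ and of everything generated earlier. Thus (H1) holds, with $F^z(y')=\Phi(y'-f(z))$.

The first summand of $f$ has gradient bounded by $C|a|/h$ and Hessian bounded by $C|a|/h^2$. Its gradient therefore has $(\beta-1)$-Hölder constant at most $C|a|h^{-\beta}$. Since $\Phi'$ is bounded and Lipschitz, there is $L_0\in(0,1]$ such that (H2) holds whenever $|a|\le L_0h^\beta$ and $\|\theta\|\le L_0$.

**Step 2: the measure $\mu$ and the priors.** Put
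$$\kappa=4/L_0^2,\qquad k=\kappa\Delta^{-2},\qquad p=Bk/n=\kappa B\psi(\Delta),\qquad M=\lfloor\phi(h)/(8p)\rfloor.$$
Since $\psi(\Delta)\ge(\Delta/h)^2\phi(h)$, we have $M\le h^2k$. Also $\psi(\Delta)\ge\phi(\Delta)\ge c\Delta^{\log_2D}$, so $\Delta$ and $h$ are bounded by negative powers of $n$. As $B=o(\log n)$, it follows that

$$2^B(\log k)^2M/k\to0. \tag{A.4}$$

For $1\le i\le M$, let $\varrho_i$ be the smallest $r_j$, $j\ge0$, with $\phi(r_j)\ge8pi$. Then $\Delta<\varrho_i\le h$. The measure $\mu$ has three parts.

- Each of the $2M$ *sites* $\pm\varrho_i\mathbf e_i$ has mass $p$.
- A symmetric measure is carried by the points $\pm r_j\mathbf e_0$ with $j\in\mathbb Z$ and $r_j\le1$. It gives the closed ball of radius $r_j$ the mass $\min(\phi(r_j)/4,2p)$ if $j\ge0$, and $\phi(r_j)/4$ if $j<0$.
- The remaining mass, at least $1/2$, is placed at $2\mathbf e_0$.

The ball of radius $r_j\le1$ has $\mu$-mass between $\phi(r_j)/4$ and $\phi(r_j)/2$. Hence
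$$\phi(r)/(4D)\le\mu\{\|z\|\le r\}\le\phi(r)/2,\qquad r\le1.$$
As $\mu$ is symmetric on the unit ball, (3.2) implies (H3) and (H4). For $\pi_t(r)$, take the density at $X_t$ of $\mu/2$, restricted to the ball, with respect to the conditional law.

Let $\eta=\eta_0\nu_0/100$, and put $\gamma_b=\eta^{B+1-b}/\sqrt B$ for $0\le b\le B$. For $\sigma=\pm1$ and $\vartheta\in\mathbb R^M$, take in (A.3)
$$a=\frac{\sigma\gamma_0}{\sqrt k},\qquad\theta=\sum_{i\le M}\frac{\vartheta_i}{\varrho_i\sqrt k}\,\mathbf e_i.$$
Then $|a|\le L_0h^\beta$, and the mean response at $\pm\varrho_i\mathbf e_i$ is $(\sigma\gamma_0\pm\vartheta_i)/\sqrt k$.

Give $\vartheta$ the standard normal prior. At most $\phi(r_j)/(8p)$ indices have $\varrho_i=r_j$. By (A.1), $\mathbb E\|\theta\|^2\le1/(6\kappa^2B)$, and so

$$\mathbb P(\|\theta\|>L_0)\le1/(80B). \tag{A.5}$$

**Step 3: the feedback.** Fix $(\sigma,\vartheta)$. Put $\ell=\lfloor n/(4B)\rfloor$ and $s=\sqrt{\ell B/n}$, so that $1/5\le s^2\le1/4$ for large $n$.

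The process consists of independent, identically distributed cycles of length $2n$, with an independent uniform phase. It is therefore stationary and ergodic. A cycle starting at $t_0$ contains $B$ rounds. Round $b$ starts at $t_0+\lfloor(b-1)n/B\rfloor$ and consists of $\ell$ *observation dates* followed by $\ell$ *reaction dates*. At every date other than a reaction date, $X_t$ is drawn afresh from $\mu$.

We describe the reaction for one pair of sites and omit its index $i$. Let $N'_{b,\pm}$ be the number of visits to the two sites at the observation dates of round $b$. Let $Z_{b,\pm}$ be the sum of the errors at these visits, divided by $\sqrt{N'_{b,\pm}}$, with $Z_{b,\pm}=0$ if there is no visit. Suppose that numbers $g_{j,\pm}\in[1/2,3/2]$ have been defined for $j<b$, and set
$$\Lambda_b=-s\vartheta+\sum_{1\le j<b}\Big(\frac{Z_{j,+}}{g_{j,+}}-\frac{Z_{j,-}}{g_{j,-}}\Big)+Z_{b,+}-Z_{b,-}.$$

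Let $\zeta_1,\dots,\zeta_B$ be auxiliary standard normal variables, drawn independently for each pair and cycle. With the covariates and the $g_{j,\pm}$ held fixed, regard $\Lambda_b$ as a linear form in $(\vartheta,\varepsilon,\zeta)$. Write $[\cdot,\cdot]$ for the Euclidean inner product of coefficient vectors. Since $[\Lambda_b,\Lambda_b]\le8B$, the Gram matrix $\Sigma$ of the forms $\gamma_b\Lambda_b$ has trace at most $16\eta^2\le1/10$.

Let $\mathsf L$ be the lower triangular Cholesky factor of $I-\Sigma$. Its $b$-th row depends only on the coefficients of $\Lambda_1,\dots,\Lambda_b$. The forms
$$\xi_b=\gamma_b\Lambda_b+(\mathsf L\zeta)_b$$
are thus orthonormal, and $\xi_b$ is available before the reaction dates of round $b$.

Set $\xi_b^\sigma=\xi_b$. Using fresh randomness, draw $\xi_b^{-\sigma}$ from its conditional law in the coupling of Lemma A.1. With $\nu_b=\xi_b^+-\xi_b^-$, define

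$$g_{b,\pm}=1+\frac{\sum_{1\le j<b}\gamma_j\nu_j\mp2\gamma_0/s}{\gamma_b\nu_b}. \tag{A.6}$$

The numerator is at most $5\sum_{0\le j<b}\gamma_j\le10\eta\gamma_b$ in absolute value. Hence $|g_{b,\pm}-1|\le\eta_0/10$, and the recursion is well defined.

At the reaction dates of round $b$, covariates are drawn independently from a modification of $\mu$. The two sites receive the masses
$$p\big(1+s^{-2}(1/g_{b,\pm}-1)\big),$$
and the total change over all pairs is compensated at $2\mathbf e_0$. Every mass changes by a factor in $[1-\eta_0,1+\eta_0]$. Averaging over the unobserved variables gives (3.2). The process therefore belongs to $\mathcal P$ whenever $\|\theta\|\le L_0$.

**Step 4: a conditional Gaussian representation.** We now average over the prior. Condition on a phase for which a cycle starts at some $t_0\in\{1,\dots,\ell\}$. These phases have total probability $\ell/(2n)\ge1/(10B)$. For each of them, round $b$ lies inside $I_b$, and no other round meets the sample.

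Let $G$ be the standard Gaussian vector formed by $\vartheta$, the errors $\varepsilon_1,\dots,\varepsilon_n$ and the variables $\zeta$ of this cycle. Let $\mathcal A$ consist of the covariates and all the couples $(\xi_b^+,\xi_b^-)$.

Reveal $\mathcal A$ in chronological order. We claim that at each stage the conditional law of $G$ is the standard Gaussian law conditioned on the values of the forms $\xi_b$ revealed so far, with their coefficients held fixed. Indeed, the coefficients of a new form are determined by what has been revealed, and the form is a unit vector orthogonal to the earlier ones. (Different pairs use disjoint coordinates.) Its value is therefore standard normal and independent of the revealed variables, and conditioning on it preserves the claim. Covariates and partners $\xi_b^{-\sigma}$ are generated from revealed variables and fresh randomness, so revealing them also preserves the claim.

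This has two consequences.

(a) The law of $\mathcal A$ does not depend on $\sigma$. The couples are independent, with the law of Lemma A.1. Given them, the covariates are independent, with the laws specified in Step 3.

(b) Given $\mathcal A$, the vector $G$ is standard Gaussian conditioned on $\xi_b=\xi_b^\sigma$ for all rounds and pairs. Different pairs are conditionally independent, and the errors outside the sites are unconstrained.

Let $N_{b,\pm}$ be the numbers of visits to the two sites in $I_b$. Given the couples, $N'_{b,\pm}$ has mean $s^2k$ and $N_{b,\pm}$ has mean $k/g_{b,\pm}+O(1)$. Call $\mathcal A$ *regular* if, for all pairs and rounds,
$$|N'_{b,\pm}-s^2k|\le\sqrt k\log k,\qquad|N_{b,\pm}-k/g_{b,\pm}|\le\sqrt k\log k.$$
By Bernstein's inequality, regularity fails with probability at most $CBMe^{-c(\log k)^2}$, which tends to zero. In the next two steps we fix a regular $\mathcal A$.

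**Step 5: the group means do not reveal $\sigma$.** A *group* is the set of visits to one site within one fold. The mean response of a group, multiplied by $\sqrt k$, is
$$O_{b,\pm}=\sigma\gamma_0+o_{b,\pm},\qquad o_{b,\pm}=\pm\vartheta+\frac{\sqrt k}{N_{b,\pm}}\sum_{t\text{ in the group}}\varepsilon_t.$$
Put $\epsilon_k=k^{-1/2}\log k$. By regularity,
$$[o_{b,\pm},Z_{b,\pm}]=\frac{\sqrt{kN'_{b,\pm}}}{N_{b,\pm}}=s\,g_{b,\pm}+O(\epsilon_k),$$
and $o_{b,\pm}$ is orthogonal to the other forms $Z$. Therefore
$$[o_{b,\pm},\Lambda_j]=\begin{cases}\mp s,&j<b,\\ \pm s(g_{b,\pm}-1)+O(\epsilon_k),&j=b,\\ O(\epsilon_k),&j>b.\end{cases}$$

By (b), the conditional means of $O_{b,\pm}$ under $\sigma=1$ and $\sigma=-1$ differ by
$$2\gamma_0+\sum_{j=1}^B\gamma_j\nu_j[o_{b,\pm},\Lambda_j]=2\gamma_0\mp s\sum_{1\le j<b}\gamma_j\nu_j\pm s\gamma_b\nu_b(g_{b,\pm}-1)+O(\epsilon_k).$$
By (A.6), the three explicit terms cancel.

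The conditional covariance of the vector $\mathbf O=(O_{b,\pm})$ does not depend on $\sigma$. Any linear combination $o$ of the $o_{b,\pm}$ has conditional variance
$$[o,o]-\sum_j\gamma_j^2[o,\Lambda_j]^2\ge0.9\,[o,o].$$
The Gram matrix of the $o_{b,\pm}$ dominates $\operatorname{diag}(k/N_{b,\pm})\succeq I/2$. Summing over pairs, the Kullback–Leibler divergence between the two conditional laws of all group means is at most $CBM\epsilon_k^2$. This tends to zero by (A.4).

**Step 6: the shuffled residuals do not reveal $\sigma$.** For one pair, let $P$ be the vector of responses minus their group means. It is the projection of the errors on the space $E$ of Lemma A.2.

Compute first under the unconditioned Gaussian law, with all coefficients fixed. Then $P\sim N(0,I_E)$ is independent of $\mathbf O$. With $\xi=(\xi_b)_{b\le B}$, put
$$V=\operatorname{Cov}(\xi\mid\mathbf O),\qquad w=V^{-1/2}\big(\xi-\mathbb E(\xi\mid\mathbf O)\big),\qquad U=\operatorname{Cov}(P,w).$$
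The auxiliary variables ensure that $0.9I\preceq I-\Sigma\preceq V\preceq I$. Hence $\|U\|_2^2\le\operatorname{tr}\Sigma/0.9\le1/9$. Given $(\mathbf O,\xi)$, the law of $P$ is $N(Uw,I_E-UU^\top)$. By (b), this is also its actual law given $(\mathcal A,\mathbf O)$, with $\xi=\xi^\sigma$.

Now permute the responses uniformly within each group. By Lemma A.2, the conditional law of the permuted $P$ has Kullback–Leibler divergence at most $Ce^{|w|^2/5}/k$ from $N(0,I_E)$.

Given $\mathcal A$, the vector $w$ is distributed as $V^{1/2}\xi^\sigma+(I-V)^{1/2}\xi'$, with $\xi'$ standard normal and independent of $\mathcal A$. The squared norm of this vector is at most $|\xi^\sigma|^2+|\xi'|^2$. By (a), the expectation of $e^{|w|^2/5}$ over regular $\mathcal A$ is at most $(5/3)^B$. Summing over pairs, the expected divergence is at most $C2^BM/k$, which tends to zero by (A.4).

By Pinsker's inequality, under either value of $\sigma$ we may therefore replace all the permuted residual vectors by independent standard Gaussian ones, at a cost $o(1)$ in total variation.

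**Step 7: conclusion.** The remaining responses depend on $\sigma$ only at the points $\pm r_j\mathbf e_0$ with $j\ge0$. The expected number of visits to these points is at most $2pn=2Bk$. Each contributes a divergence $2\gamma_0^2/k$, for a total of at most $4\eta^4$.

Together with (a) and Steps 5 and 6, this shows that the two laws of the shuffled sample are within $\sqrt2\,\eta^2+o(1)\le1/2$ in total variation. The bound is uniform over the phases of Step 4.

A $B$-symmetric estimator is unchanged by the shuffle, because the members of a group share the same fold and covariate. The two target values $\Phi(\mp\gamma_0/\sqrt k)$ differ by at least $2c\gamma_0/\sqrt k$, and any test between the two laws has average error probability at least $1/4$. Averaging over $\sigma$, $\vartheta$ and the phase, the estimation error is thus at least $c\gamma_0/\sqrt k$ with probability at least $1/(40B)$.

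By (A.5), there is $(\sigma,\vartheta)$ with $\|\theta\|\le L_0$ for which this probability is at least $1/(80B)$. The corresponding risk is at least
$$\frac{c\gamma_0^2}{Bk}=\frac{c\,\eta^{2B+2}}{\kappa B^2}\,\Delta^2,$$
which is at least $c^B\Delta^2$ after decreasing $c$. □

*Proof of Theorem 1.* Part (ii) follows from Lemmas 3 and 4.

For the upper bound in (i), take
$$h=\delta_n^{1/\beta},\qquad Q=c_1\delta_n^{-2},\qquad m=\lfloor Q/4\rfloor,\qquad\tau=1+3A^2.$$
By (H4) and (3.1), $\sum_{t\le n}q_t(h)\ge Q$. In Lemma 2 we have $Q/2\le a\le Q$ and $a'\le3Q/8$, so $\mathbb P(W_n<m)\le e^{-c/\delta_n}$.

Since $h\log m$ is bounded, integrating the bound of Lemma 1 gives
$$\mathbb E\big(\|\widehat F^x-F_m^*\|_\infty^2\mathbf 1_{\{W_n=m\}}\big)\le C\delta_n^2.$$
The inequality $\mathbb P(\|F_m^*-F^x\|_\infty>z)\le2e^{-2mz^2}$ of [15] gives $\mathbb E\|F_m^*-F^x\|_\infty^2\le1/m$. This proves the upper bound.

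For the lower bound, translate so that $x=0$ and $y=0$. Take independent covariates on $\mathbb R\mathbf e_0$, symmetric about $0$, with $\mathbb P(\|X_t\|\le r)=\phi(r)$. Use (A.3) with $h=\delta_n^{1/\beta}$, $\theta=0$ and $a=\pm c\delta_n$. For small $c$, both processes belong to $\mathcal P$, and their divergence is at most $2a^2n\phi(2h)\le2Dc^2\le1/2$. Their target values differ by a constant multiple of $\delta_n$, so the testing bound of Step 7 applies. □

*Proof of Theorem 2.* (i) Apply Lemma 2 with $Q=(1+\epsilon)m$. By (3.3), $a-a'\sim\epsilon m$, and hence $\mathbb P(W_n=m)\to1$.

Condition (3.3) also gives $\sqrt m\,h^\beta\to0$ and $h\log m\to0$. Lemma 1 with $s=\log m$ then shows that $\sqrt m\,\|\widehat F^x-F^*_m\|_\infty\to0$ in probability. The result follows from Donsker's theorem for $F_m^*$.

(ii) By ergodicity and separability, almost surely every point of $\mathcal S$ is a cluster point of $(X_t)$. Suppose that fewer than $m$ dates are ever retained. Then $S_t$ is eventually equal to some $S$, and every later covariate in the ball satisfies $\langle S,u_t\rangle>\tau$.

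It follows that $\langle S,z-x\rangle\ge\tau$ for all $z\in\mathcal S$ in the open ball, and hence for all $z$ in their convex hull. By (2.3), $\tau\le\sqrt{3m\tau}\,Ah^\beta$, which contradicts (3.3) for large $m$.

We may therefore choose $n=n(m)$ with $\mathbb P(W_n=m)\ge1-1/m$. On this event the estimator at date $n$ equals the estimator at the $m$-th retained date. The bound of Lemma 1 does not depend on $n$, so the argument of (i) applies. □
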